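\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mseg}{\mathcal M_{\mathrm{seg}}}
\newcommand{\Maut}{\mathcal M_{\mathrm{aut}}}

\title{Library Recovery on Arbitrary Recurring-Regime Streams:\\ the Minimax Amortized Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream of $T$ symbols from an alphabet of size $D$ visits $K$ unknown regimes in $R$ blocks. A learner pays for each round in which its estimate is more than $\eps$ from the active law in total variation. Lou (2026) bounded the cost of recovery by $O(KD/\eps^2+(R-K)\log K/\Delta^2)$. That bound requires supplied block boundaries, separation $\Delta>2\eps$, interior support, and first occurrences long enough to learn each regime, and its joint optimality was left conditional.

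We show that, with supplied boundaries and $K\le e^D$, the minimax cost is
\[
\Theta\Big(\min\Big\{T,\ \frac{KD}{\eps^2}+\frac{R\log K}{\max(\Delta,\eps)^2}\Big\}\Big)
\]
for arbitrary laws and arbitrary block lengths, with $\Delta=0$ allowed. We then remove the boundaries. Without separation, the only change in the minimax rate is that $\log K$ becomes $\log(K(2+T\eps^2/R))$. With separation and long blocks, the $1/\Delta^2$ rate per block survives up to a similar logarithm. With short blocks it does not. Once $K\ge\log(1/\Delta)+4$, the minimax price per block is $1/(\Delta\eps)$ up to logarithmic factors. The results are statistical, and the learners are not computationally efficient.
\end{abstract}

\section{Introduction}
When regimes return, a learner with memory should estimate each of them once and afterwards only identify which one is active. Lou~\cite[Theorem~2]{lou} quantified this for categorical streams. A first occurrence costs $O(D/\eps^2)$ rounds, and a recurrence costs $O(\log K/\Delta^2)$ rounds. The argument needs each first occurrence to leave an $\eps$-accurate prototype in the library.

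This requirement is severe in high dimension. If blocks are much shorter than $D/\eps^2$, a prototype has to be assembled from many unlabeled blocks, sorted by a library that is itself unfinished. A block of length $O(\log K/\Delta^2)$ can be sorted wrongly with probability $K^{-O(1)}$ even by a perfect library. The resulting bias does not average out and can be far larger than $\eps$. We show that this bias can be removed at no cost in the rate when the boundaries are known, and that it cannot be removed when they are hidden.

\paragraph{What is claimed.}
Theorem~\ref{thm:seg} extends Lou's bound to all block lengths, supports and separations, and matches it with an unconditional lower bound. Theorem~\ref{thm:aut} drops segmentation. It is tight up to constants for overlapping regimes and for long blocks. Theorem~\ref{thm:short} shows that hidden short blocks change the polynomial order of the recurrence term. The recurrence term is independent of $D$ in every case.

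\paragraph{What is not claimed.}
We do not preserve the small state and cheap updates of Lou's learner. For separated regimes with hidden short blocks, our bounds leave a logarithmic gap, and a larger gap when $K$ is below $\log(1/\Delta)$. We report no experiments.

\section{Setup}\label{sec:setup}
Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $D\ge2$, $2\le K\le R\le T$, $K\le e^D$, $0<\eps\le1$ and $0\le\Delta\le1$. We write
\[
\gamma=\max(\Delta,\eps),\qquad \Lambda=\gamma/\eps,\qquad h=\log\big(K(2+T\gamma^2/R)\big).
\]
Lower bounds are stated for $\gamma\le c_0:=10^{-5}$. Upper bounds need no such restriction.

\begin{definition}[Stream]
A set $\Theta$ consists of at most $K$ laws $\theta_r$ on $D$ symbols, pairwise at total variation distance at least $\Delta$. The rounds $1,\dots,T$ are divided into at most $R$ consecutive blocks, and each block is assigned a law from $\Theta$. Adjacent blocks may share a law. These choices are deterministic and otherwise arbitrary. We write $\mu_t$ for the law at round $t$. The symbols $X_t\sim\mu_t$ are independent.
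\end{definition}

\begin{definition}[Learners and cost]
A learner knows $K,D,R,T,\Delta,\eps$ and outputs a law $p_t$ before seeing $X_t$. Round $t$ is a \emph{miss} if $\TV(p_t,\mu_t)>\eps$, and the \emph{cost} is the number of misses. A \emph{segmented} learner is told when each block begins. An \emph{autonomous} learner sees only the symbols. Their minimax expected costs over all streams are $\Mseg$ and $\Maut$.
\end{definition}

Lou charges a block only until the estimate first enters tolerance. That charge is at most one plus the number of misses in the block, so our upper bounds apply to it as well. Remark~\ref{rem:entry} discusses lower bounds for that charge.

\paragraph{Assumptions.} The table records what becomes of the conditions listed in~\cite{lou}.
\begin{center}\small
\begin{tabular}{cll}
\hline
 & Condition in \cite{lou} & Status here\\
\hline
(A1) & boundaries supplied & kept in Theorem~\ref{thm:seg}, dropped in Theorem~\ref{thm:aut}\\
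(A2), (A5) & separation, with $\eps<\Delta/2$ & dropped in Theorems~\ref{thm:seg} and~\ref{thm:aut}(a)\\
(A3) & interior support & never assumed\\
(A4) & blocks long enough to estimate & dropped in Theorems~\ref{thm:seg} and~\ref{thm:aut}(a)\\
(A6) & no amortization across regimes & not needed for the minimax lower bounds\\
\hline
\end{tabular}
\end{center}

\section{The estimation primitives}
An empty histogram is taken to be uniform. A rule that selects rounds is \emph{predictable} if it decides on round $t$ before $X_t$ is drawn.

\begin{lemma}[Pooled histograms, standard]\label{lem:hist}
For a predictable rule, let $\hat\theta_n$ be the histogram of the first $n$ selected symbols and $\bar\mu_n$ the average of their laws. Let $\tau(v)$ be the largest $n\ge1$ with $\TV(\hat\theta_n,\bar\mu_n)>v$, or $0$ if there is none. The maximum of $\tau(v)$ over any $M$ rules has expectation at most $C(D+\log M)/v^2$. If a rule selects only rounds with law $\theta$, then for $0<u\le1$,
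\[
\E\sum_{n\ge0}\big(\TV(\hat\theta_n,\theta)-u\big)_+\le CD/u .
\]
\end{lemma}

The next two lemmas concern a fixed set $\mathcal T$ of rounds. The learner knows at the start of each round whether it lies in $\mathcal T$. Define the \emph{excess error}
\[
L_u(p)=\sum_{t\in\mathcal T}\big(\TV(p_t,\mu_t)-u\big)_+ .
\]
Errors below $u$ are free. This allows learners to be combined at a price that does not grow with $T$.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $\pi$ be a positive prior on a finite family of learners, and let $0<u\le1/2$. There is a learner $p$ such that, on every stream and for every member $J$ of the family, which may depend on the data,
\[
\E L_{4u}(p)\le2\,\E L_u(J)+\frac2u\,\E\log\frac1{\pi_J}.
\]
\end{lemma}

\begin{lemma}[Refinement]\label{lem:ref}
Let $\eps<\Delta$. From any learner $\tilde p$ one can build a learner whose expected number of misses in $\mathcal T$ is at most
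\[
C\Big(\frac{KD}{\eps^2}+\frac{\E L_{\Delta/20}(\tilde p)}{\eps}\Big).
\]
\end{lemma}

\section{Recognition without clean prototypes}
Suppose first that boundaries are supplied. Put $n_1=\lceil16(80/\gamma)^2\log(K\Lambda)\rceil$. The first $n_1$ rounds of a block are \emph{early} and the others are \emph{late}. At late rounds, sorting errors are rare enough for their bias to be ignored.

\begin{proposition}[Late rounds]\label{prop:late}
Some segmented learner has at most $C(KD/\eps^2+R/\gamma^2)$ expected misses at late rounds.
\end{proposition}

Conceding all early rounds would add $R\log\Lambda/\gamma^2$ to the target rate. To avoid this, we compare candidate libraries in pairs using signed weights. If either candidate is the true library, the contributions of wrongly sorted data cancel exactly in expectation.

\begin{proposition}[Early rounds]\label{prop:early}
Some segmented learner has at most $C(KD/\eps^2+R\log K/\gamma^2)$ expected misses at early rounds.
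\end{proposition}

Without boundaries, we aggregate over labelings of a time grid. Near a change, the learner defers to a copy of itself with a coarser tolerance.

\begin{proposition}[Tracking without boundaries]\label{prop:track}
Let $\mathcal T$ contain all rounds. For each $u>0$, some autonomous learner $p$ satisfies
\[
\E L_{4u}(p)\le\frac Cu\Big(KD+R\log\big(K(2+Tu^2/R)\big)\Big).
\]
\end{proposition}

\section{The minimax amortized cost}
\begin{theorem}[Supplied boundaries]\label{thm:seg}
\[
c\min\Big\{T,\frac{KD}{\eps^2}+\frac{R\log K}{\gamma^2}\Big\}\le\Mseg\le
C\min\Big\{T,\frac{KD}{\eps^2}+\frac{R\log K}{\gamma^2}\Big\}.
\]
\end{theorem}

Because $\log K\le D$, replacing $R$ by $R-K$ changes the rate by at most a constant factor. For $\Delta>2\eps$ this is therefore Lou's rate, now valid even if no block is long enough to estimate its own law.

\begin{remark}[The advantage survives overlap]
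A memoryless learner pays order $RD/\eps^2$ on long blocks. At $\Delta=0$, a recurrence in Theorem~\ref{thm:seg} is still cheaper by a factor of order $D/\log K$. The loss of the advantage as $\Delta\to0$ reported in~\cite{lou} comes from identifying the regime exactly. Recovery only requires a prototype close to the active law.
\end{remark}

\subsection{The price of hidden boundaries}
\begin{theorem}[Autonomous recovery]\label{thm:aut}
\textup{(a)} For arbitrary block lengths,
\[
c\min\Big\{T,\frac{KD}{\eps^2}+\frac{Rh}{\gamma^2}\Big\}\le\Maut\le
C\min\Big\{T,\frac{KD}{\eps^2}+\frac{Rh}{\gamma\eps}\Big\}.
\]
The two sides agree up to constants when $\Delta=O(\eps)$. The lower bound uses only blocks of length at least $\lfloor T/(2R)\rfloor$.

\textup{(b)} Let $\eps<\Delta$. Some autonomous learner has expected cost at most $C(KD/\eps^2+Rh/\Delta^2)$ on every stream whose blocks all have length at least $C(D+\log(2+T\Delta^2))/\Delta^2$.
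\end{theorem}

Part (a) stays bounded as $\Delta\to0$. This is consistent with the diverging detection delay in~\cite[Theorem~4]{lou}, since changes much smaller than $\eps$ need not be detected. Part (b) is optimal whenever its length threshold is at most $\lfloor T/(2R)\rfloor$. The next theorem shows that some length condition is necessary.

\begin{theorem}[Short hidden blocks]\label{thm:short}
Let $\eps\le\Delta\le c_0$. Then $\Maut\ge c\min\{T,R/\eps\}$. If $K\ge\log(1/\Delta)+4$, then
\[
\Maut\ge c\min\Big\{T,\frac{R}{\Delta\eps\log^2(1/\Delta)}\Big\}.
\]
\end{theorem}

For such $K$, the upper bound in Theorem~\ref{thm:aut}(a) is optimal up to a factor $O(h\log^2(1/\Delta))$. Up to logarithms, supplying the boundaries reduces the price per block by a factor $\Delta/\eps$.

\section{Related work and differentiation}
The model and the split into estimation and recognition are due to Lou~\cite{lou}. The closest later work we know is by Gafni, Iyengar and Zeevi~\cite{giz}. They track a scalar mean with recurring values and hidden changes, under cumulative absolute error. In our notation and at unit noise, they prove a lower bound of order $\sqrt{KT}+R\log(T/R)/\Delta$. Their efficient algorithm has error $\widetilde O(\sqrt{KT})$ when $R=\widetilde O(\sqrt T)$. They also identify the contamination of stored data by missed changes as the main obstacle. Theorem~\ref{thm:short} turns that obstacle into a lower bound on time spent outside tolerance, valid for every learner. Our upper bounds face an additional difficulty in high dimension, where a block may be too short to estimate its law even to accuracy $\Delta$. The timing logarithm in $h$ is of the kind found in~\cite{lai,giz0,giz}.

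Log-loss methods for recurring experts and sources~\cite{bw,sc} give regret $O(KD\log T+R\log K)$ with known boundaries, plus $O(R\log(eT/R))$ without them. By Pinsker's inequality, the expected number of misses is at most of order this regret divided by $\eps^2$. For $\Delta\le\eps$, our gain over that route is the removal of $\log T$ from the estimation term and the exact timing term. For $\Delta\gg\eps$, the gain in the recurrence term is polynomial in $\Delta/\eps$.

Pooling short blocks is a form of mixture learning. Offline relatives include mixtures on large discrete domains~\cite{rss} and Gaussian mixtures at separation $\sqrt{\log K}$~\cite{rv,kc}. Theorem~\ref{thm:seg} is online, allows any order and frequency of the components, and loses no logarithmic factor.

Several proof ideas are borrowed. Lemma~\ref{lem:agg} adapts the prediction-market estimator of Appel and Kosoy~\cite{ak}, a relative of defensive forecasting~\cite{vts}, to total variation and to imperfect comparators. Proposition~\ref{prop:early} combines estimation by pairwise tests, in the manner of Le~Cam and Birg\'e~\cite{birge}, with the inversion of a confusion matrix used for noisy labels~\cite{ndrt}. Theorem~\ref{thm:short} starts from moment matching, as used for estimating a contaminated null~\cite{cdrv}. We then cancel the remaining discrepancy with blocks of length one, so that the two observation laws are equal.

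\section{Threats and scope}
\begin{remark}[Time to first entry]\label{rem:entry}
The lower bound of Theorem~\ref{thm:seg} also holds for Lou's first-entry charge, capped at the block length, if $D\ge C\log(1/\eps)$ and $\log K\ge C\log(1/\gamma)$. The proof is included with that theorem. Some such condition is needed. A learner with an accurate library can output its prototypes in turn and enter tolerance within $K$ rounds without reading any data. Counting all misses rules this out.
\end{remark}

\begin{remark}[Remaining boundaries]
Our learners use the parameter values and search very large families. We leave efficient versions open, as well as the exact autonomous rate for short blocks when $\Delta\gg\eps$. If $K>e^D$, the upper bounds hold with $\lceil\log K\rceil$ in place of $D$, by padding the alphabet, but we do not claim tightness. Constant separation already forces $\log K=O(D)$.
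\end{remark}

\appendix
\section{Proofs}
We use two published results in addition to textbook inequalities.

\emph{Minimum-distance selection}~\cite[Theorem~6.3]{dl}. Given laws $q_1,\dots,q_K$ and $Y$, let $\mathcal A$ consist of the sets $\{x:q_i(x)>q_j(x)\}$. Let $\hat q$ minimize $\max_{A\in\mathcal A}|q_j(A)-Y(A)|$ over the $q_j$. For every law $\theta$,
\begin{equation}\label{eq:md}
\TV(\hat q,\theta)\le3\min_j\TV(q_j,\theta)+2\max_{A\in\mathcal A}|Y(A)-\theta(A)|.
\end{equation}

\emph{Local VC inequality}~\cite[Proposition~2.1]{gg}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with finitely many values. Let $\mathcal B$ be a class of sets of VC dimension at most $V\ge1$, each of probability at most $\sigma^2\le1$. Then
\begin{equation}\label{eq:vc}
\E\max_{j\le n}\sup_{B\in\mathcal B}\Big|\sum_{i\le j}\big(\one_B(\xi_i)-\Pr(\xi_i\in B)\big)\Big|
\le C\Big(\sigma\sqrt{nV\log(e/\sigma)}+V\log(e/\sigma)\Big).
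\end{equation}
The cited proposition, with the usual covering bound for VC classes, controls the Rademacher sum at $j=n$. Symmetrization and L\'evy's inequality give the maximum over $j$.

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Fix a set $A$ of symbols. By Hoeffding's lemma, the product over selected rounds of $\exp\big(4v(\one_A(X_t)-\mu_t(A))-2v^2\big)$ is a supermartingale. It exceeds $e^{2nv^2}$ if $\hat\theta_{n'}(A)-\bar\mu_{n'}(A)>v$ for some $n'\ge n$. Ville's inequality and a union bound give $\Pr(\tau(v)\ge n)\le2^De^{-2nv^2}$. Summing $\min\{1,M2^De^{-2nv^2}\}$ over $n\ge1$ proves the first claim. The sum in the second claim is at most $1+\int_u^1\tau(v)\,dv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Give each member $e$ a weight $w_e$, initially $\pi_e$. At $t\in\mathcal T$, output a minimizer $p_t$ over the simplex of the convex function
\[
p\mapsto\sum_ew_e\big(\tfrac12\|p-e_t\|_1-3u\big)_+ .
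\]
Put $d_e=\TV(p_t,e_t)$ and $\delta_e=\TV(e_t,\mu_t)$. The optimality condition provides $a_e\in[0,1]$ and $s_e\in[-\frac12,\frac12]^D$, chosen from past data, such that
\[
a_e(d_e-3u)=(d_e-3u)_+,\qquad\langle s_e,p_t-e_t\rangle=d_e,\qquad\sum_ew_ea_e\langle s_e,q-p_t\rangle\ge0
\]
for every law $q$. Define $b_e(x)=a_e(\langle s_e,p_t\rangle-s_e(x))$, so that $|b_e|\le a_e$. After the round, multiply $w_e$ by $1+ub_e(X_t)$.

Taking $q$ to be a point mass shows that the total weight never increases. Hence
\begin{equation}\label{eq:wealth}
\prod_{t\in\mathcal T}\big(1+ub_e(X_t)\big)\le1/\pi_e .
\end{equation}
Given the past, $b_e(X_t)$ has mean $a_e\langle s_e,p_t-\mu_t\rangle\ge a_e(d_e-\delta_e)$. Set $G_t^e=(d_e-3u)_+-(\delta_e-u)_+$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le\frac12$,
\[
\E\big[(1+ub_e(X_t))^{-1}\mid\text{past}\big]\le1-ua_e(d_e-\delta_e-2u)\le\exp(-uG_t^e).
\]
So $\prod_t\exp(uG_t^e)/(1+ub_e(X_t))$ has mean at most $1$. With \eqref{eq:wealth}, this gives
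\[
\E\sum_e\pi_e^2\exp\Big(u\sum_tG_t^e\Big)\le1.
\]
Keep the term $e=J$ and apply Jensen's inequality to get $u\,\E\sum_tG_t^J\le2\,\E\log(1/\pi_J)$. Finally, the triangle inequality gives $(\TV(p_t,\mu_t)-4u)_+\le G_t^J+2(\delta_J-u)_+$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $v=\Delta/20$ and fix a maximal $v$-separated subset of the simplex. Let $z_t$ be a point of this set within $v$ of $\tilde p_t$. The \emph{pool} of a point $z$ consists of the earlier rounds $s\in\mathcal T$ with $\TV(z_s,z)\le6v$. For fixed $z$ this is a predictable rule. At round $t$, output the histogram of the pool of $z_t$.

Call $t\in\mathcal T$ \emph{reliable} if $\TV(\tilde p_t,\mu_t)\le2v$. Let $\beta$ be the sum of $\TV(\tilde p_s,\mu_s)$ over unreliable rounds. Then $\beta\le2L_v(\tilde p)$, and there are at most $\beta/(2v)\le10\beta/\eps$ unreliable rounds. Let $\beta_r$ be the part of $\beta$ from rounds with $\TV(z_s,\theta_r)\le9v$. Since $18v<\Delta$, we have $\sum_r\beta_r\le\beta$.

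Consider a reliable round $t$ of regime $r$ that is preceded by $g\ge1$ such rounds. All of them lie in the pool of $z_t$. Every $s$ in this pool has $\TV(z_s,\theta_r)\le9v$. If $s$ is reliable, then $\TV(\mu_s,\theta_r)\le12v$, so $\mu_s=\theta_r$. Otherwise
\[
\TV(\mu_s,\theta_r)\le\TV(\mu_s,\tilde p_s)+10v\le6\,\TV(\mu_s,\tilde p_s).
\]
The average law of the pool is therefore within $6\beta_r/g$ of $\theta_r$.

By volume comparison, at most $7^D$ points of the separated set lie within $3v$ of $\theta_r$. Let $\tau_r$ be the maximum of $\tau(\eps/2)$ over their pools. Lemma~\ref{lem:hist} gives $\E\tau_r\le CD/\eps^2$. Round $t$ is not a miss if $g>\max\{\tau_r,12\beta_r/\eps\}$. The number of misses is thus at most $10\beta/\eps+\sum_r(1+\tau_r+12\beta_r/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Let $\mathcal T$ be the set of late rounds and $u=\gamma/80$. Each string $a\in\{0,\dots,K\}^R$ defines a learner that stores $K$ histograms. If $a_b\ge1$, it adds the symbols of block $b$ to histogram $a_b$ as they arrive and outputs that histogram. If $a_b=0$, it leaves the histograms unchanged and selects among them by the rule in \eqref{eq:md}, with $Y$ the histogram of the current block. Under the prior, the $a_b$ are independent and each nonzero value has probability $1/(2K\Lambda)$.

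Define the comparator $J$ block by block. Set $a_b=r$ if block $b$ has regime $r$, is longer than $n_1$, and begins with histogram $r$ more than $u/6$ from $\theta_r$. Call this a \emph{training} block. Otherwise set $a_b=0$. Histogram $r$ is fed by a predictable rule with draws from $\theta_r$. By Lemma~\ref{lem:hist}, training blocks contribute at most $CKD/u$ to $\E L_u(J)$.

In any other block with late rounds, some stored histogram is within $u/6$ of the active law. Condition on the earlier blocks. By \eqref{eq:md} and Hoeffding's inequality, the expected contribution of the block is at most
\[
\sum_{s\ge n_1}\int_{u/2}^22K^2e^{-sy^2/2}\,dy\le\frac{CK^2}u\,e^{-n_1u^2/8}\le\frac C{\Lambda u}.
\]

Each training block adds more than $n_1$ symbols. So a regime has at most $1+\tau(u/6)/n_1$ training blocks, and
\[
\E\log\frac1{\pi_J}\le\frac R\Lambda+K\Big(1+\frac{CD}{u^2n_1}\Big)\log(2K\Lambda)\le\frac R\Lambda+CKD\Lambda ,
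\]
where we used $\log K\le D$. Lemma~\ref{lem:agg} now gives a learner $\tilde p$ with
\[
\E L_{\gamma/20}(\tilde p)\le C\big(KD/\eps+R\eps/\gamma^2\big).
\]
If $\Delta\le\eps$, each miss of $\tilde p$ contributes at least $0.95\eps$ to this excess error. If $\Delta>\eps$, apply Lemma~\ref{lem:ref}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
If $\Lambda<K^6$, there are only $Rn_1\le CR\log K/\gamma^2$ early rounds. Assume from now on that $\Lambda\ge K^6$. Then $\gamma=\Delta$ and $\eps\le\Delta/64$.

\emph{Step 1: chunks.} For $k\ge0$ put
\[
x_k=2^k\log K,\qquad m_k=2^k\lceil1200\log K/\Delta^2\rceil,\qquad\rho_k=e^{-8x_k}.
\]
Cut the early part of each block into consecutive stretches of lengths $6m_0,6m_1,\dots$. Split the even positions of a completed stretch into three groups of size $m_k$. Their histograms $(Y,Y',Z)$ form a \emph{chunk of level $k$}. All these histograms are independent. Let $n_\theta(t)$ be the sum of $m_k$ over chunks with law $\theta$ completed before round $t$. Only levels with $x_k\le C\log\Lambda$ occur.

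\emph{Step 2: unbiased indicators.} Let $P$ be a set of at most $K+1$ laws, pairwise at least $\Delta/4$ apart. For distinct $p,p'\in P$, choose complementary sets $A_{pp'},A_{p'p}$ with $(p-p')(A_{pp'})=\TV(p,p')$. Define disjoint cells of the simplex by
\[
B_p^P=\big\{y:\ y(A_{pp'})>\tfrac12(p+p')(A_{pp'})\text{ for all }p'\ne p\big\}.
\]
Say that $\theta$ is \emph{attached} to $p$ if $\TV(\theta,p)\le\frac14\TV(p,p')$ for all $p'\ne p$. In that case Hoeffding's inequality shows that the histogram $Y$ of $m$ draws from $\theta$ satisfies
\begin{equation}\label{eq:cell}
\Pr(Y\notin B_p^P)\le Ke^{-m\Delta^2/128}.
\end{equation}
For $m=m_k$ this is at most $\rho_k$.

At level $k$, let $G_{pp'}=\Pr_p(Y\in B_{p'}^P)$. In the maximum row-sum norm, $\|G-I\|\le2\rho_k$, so $\|G^{-1}-I\|\le4\rho_k$. Define
\[
\kappa_p^P=\sum_{p'\in P}(G^{-1})_{p'p}\one_{B_{p'}^P}.
\]
Since $GG^{-1}=I$ and $|\kappa_p^P-\one_{B_p^P}|\le4\rho_k$,
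\begin{equation}\label{eq:unb}
\E_\theta\kappa_p^P(Y)=\one\{\theta=p\}\ \text{ for }\theta\in P,\qquad
\E_\theta\kappa_p^P(Y)\ge\tfrac12\ \text{ for $\theta$ attached to }p .
\end{equation}

\emph{Step 3: challenges.} A \emph{library} is a nonempty set of at most $K$ laws, pairwise at least $\Delta$ apart. A \emph{challenge} $(Q,q,Q')$ consists of two libraries and a law $q\in Q$ that is more than $\eps$ from every member of $Q'$. We associate with it a set $P$, a law $q'\in P$, and a function $g$ at each level.

If no member of $Q'$ is within $\Delta/4$ of $q$, take $P=Q'\cup\{q\}$, $q'=q$ and $g\equiv\Delta$.

Otherwise let $q'$ be the unique such member and take $P=Q'$. Choose $A$ with $(q-q')(A)=\TV(q,q')$, and let $a$ be a multiple of $\Delta$ nearest to $q(A)$. Put
\[
\zeta_{A,a}(Z)=\int_{a-2\Delta}^{a+2\Delta}\one\{Z(A)>y\}\,dy,\qquad
g=\zeta_{A,a}-\tfrac12\big(\E_q\zeta_{A,a}+\E_{q'}\zeta_{A,a}\big).
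\]
The mean $\E_\theta\zeta_{A,a}$ depends only on $z=\theta(A)$. Write $m=m_k$ and let $N\sim\mathrm{Bin}(m-1,z)$. The derivative of the mean in $z$ is $m$ times the expected length of
\[
[N/m,(N+1)/m]\cap[a-2\Delta,a+2\Delta].
\]
For $z\in[q'(A),q(A)]$ we have $|z-a|\le3\Delta/4$, and also $1/m\le\Delta/4$. So the derivative is at least $\Pr(|N-\E N|\le m\Delta)\ge\frac12$, by Chebyshev's inequality. Hence $\E_qg=-\E_{q'}g\ge\eps/4$.

In both cases the score of a chunk is
\[
f=\kappa_q^Q(Y)\,\kappa_{q'}^P(Y')\,g(Z).
\]
Both $q$ and $q'$ are attached to $q$ in $Q$ and to $q'$ in $P$. Independence and \eqref{eq:unb} give
\begin{equation}\label{eq:drift}
\E_\theta f\ge\tfrac\eps8\one\{\theta=q\}\quad(\theta\in Q),\qquad
\E_\theta f\le-\tfrac\eps8\one\{\theta=q'\}\quad(\theta\in Q').
\end{equation}
Let $S_t(Q,q,Q')$ be the sum of $m_kf$ over chunks completed before $t$. Let $\bar S_t(Q,q,Q')$ be its mean with the challenge held fixed.

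\emph{Step 4: uniform deviations.} Consider challenges in which one library is the true set $\Theta$. Put $\theta^*=q$ if $Q=\Theta$, and $\theta^*=q'$ if $Q'=\Theta$. We construct a random variable $\Xi\ge0$ such that, for all these challenges and all $t$,
\begin{equation}\label{eq:dev}
|S_t-\bar S_t|\le\frac\eps{16}n_{\theta^*}(t)+\Xi,\qquad
\E\Xi\le C\Big(\frac D\eps+\frac{\sqrt{RD}}{K\Delta}\Big).
\end{equation}
Let $F=B_q^Q\times B_{q'}^P$. On a chunk with law $\theta\in\Theta$, split the score as
\[
f=\one\{\theta=\theta^*\}\,g+\big(\one_F-\one\{\theta=\theta^*\}\big)g+\big(\kappa_q^Q\kappa_{q'}^P-\one_F\big)g .
\]

The first term is nonconstant only when it equals some $\zeta_{A,a}$ minus a constant, with $|a-\theta^*(A)|\le3\Delta/4$. There are at most $2K2^D$ choices of $(\theta^*,A,a)$. Changing one symbol changes $m_k\zeta_{A,a}$ by at most $1$. Its centered moment generating function is therefore at most $\exp(\lambda^2m_k/8)$. Let $\Xi_1\ge0$ be the largest amount by which the absolute centered sum of first terms exceeds $\eps n_{\theta^*}(t)/16$, over all choices and all $t$. Ville's inequality with $\lambda=\pm\eps/2$ gives
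\[
\Pr(\Xi_1>y)\le4K2^De^{-\eps y/2},\qquad\text{so}\qquad\E\Xi_1\le CD/\eps.
\]

For the other two terms, let $\mathcal B$ consist of the sets $U\cap H$ and $U^c\cap H$ in $\mathbb R^{3D}$. Here $U$ is an intersection of at most $2K$ halfspaces, and $H$ is a halfspace or the whole space. The standard bound for intersections~\cite{behw} gives VC dimension $O(KD\log K)$, so we may take $V=CK^2D$.

The function $g$ is a signed mixture of indicators $\one_H$ with total absolute mass at most $8\Delta$. By \eqref{eq:cell}, $\Pr_\theta(F)\le\rho_k$ if $\theta\ne\theta^*$, and $\Pr_{\theta^*}(F^c)\le2\rho_k$. The second term is thus a mixture of mass at most $8\Delta$ of indicators of sets in $\mathcal B$ with probability at most $2\rho_k$. The function $\kappa_q^Q\kappa_{q'}^P-\one_F$ is a combination of at most $2K^2$ indicators of product cells, with coefficients at most $9\rho_k$ in absolute value. So the third term is a mixture over $\mathcal B$ of mass at most $144K^2\rho_k\Delta$.

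For each $\theta$ and $k$ there are at most $R$ chunks, and they are i.i.d. Apply \eqref{eq:vc} to each such group, once with $\sigma^2=2\rho_k$ and once with $\sigma=1$. Use $m_k\le Cx_k/\Delta^2$ and $K^2\rho_k\le e^{-6x_k}$. The centered sums of the second and third terms are then bounded, for all challenges and times, by a variable $\Xi_2$ with
\[
\E\Xi_2\le\frac{CK}\Delta\sum_k\Big(x_k^{3/2}e^{-4x_k}\sqrt{RV}+x_k^2V\Big)
\le\frac{C\sqrt{RD}}{K\Delta}+\frac{CK^3D\log^2\Lambda}\Delta .
\]
Here $\sum_kx_k^{3/2}e^{-4x_k}\le CK^{-3}$ and $\sum_kx_k^2\le C\log^2\Lambda$. Since $K^3\le\sqrt\Lambda$, the last term is at most $CD/\eps$. Taking $\Xi=\Xi_1+\Xi_2$ proves \eqref{eq:dev}.

\emph{Step 5: the learner.} For a library $Q'$, let $\Psi_t(Q')$ be the supremum of $S_t(Q,q,Q')_+$ over challenges to $Q'$. Choose a library $\hat Q_t$ with $\Psi_t(\hat Q_t)\le\inf\Psi_t+1/\eps$. Output the member of $\hat Q_t$ whose cell contains the histogram of the odd positions seen in the current block. If there is none, output any member.

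By \eqref{eq:drift} and \eqref{eq:dev}, $\Psi_t(\Theta)\le\Xi$. Suppose $\theta\in\Theta$ is more than $\eps$ from all of $\hat Q_t$. Then $(\Theta,\theta,\hat Q_t)$ is a challenge, and the same two displays give
\[
\frac\eps{16}n_\theta(t)-\Xi\le S_t(\Theta,\theta,\hat Q_t)\le\Xi+\frac1\eps .
\]
Thus $\hat Q_t$ has a member within $\eps$ of $\theta$ whenever $n_\theta(t)>n^*:=32\Xi/\eps+16/\eps^2$.

We count the early rounds with $n_{\mu_t}(t)\le n^*$. First stretches contain at most $6m_0R$ rounds. If a stretch of level $k\ge1$ contains such a round, charge its at most $12m_{k-1}$ rounds to the preceding chunk. For one regime, the values $m_{k-1}$ of the charged chunks sum to at most $n^*$. The count is therefore at most $6m_0R+12Kn^*$. By \eqref{eq:dev},
\[
K\,\E n^*\le C\Big(\frac{KD}{\eps^2}+\frac{\sqrt{RD}}{\Delta\eps}\Big)\le C\Big(\frac{KD}{\eps^2}+\frac R{\Delta^2}\Big).
\]

It remains to count rounds at which $\hat Q_t$ has a member within $\eps$ of $\mu_t$ but does not output it. The law $\mu_t$ is attached to that member, and $\hat Q_t$ is independent of the odd positions. By \eqref{eq:cell}, this event has probability at most $\min\{1,Ke^{-\lfloor s/2\rfloor\Delta^2/128}\}$ at position $s$ of a block. These probabilities sum to at most $C\log K/\Delta^2$ per block.
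\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
We define learners $p^{(u)}$ recursively and write $\ell(u)=\E L_{4u}(p^{(u)})$. For $u\ge1/4$, any learner has $\ell(u)=0$. For $u<1/4$, cut time into $n=\lceil T/w\rceil$ windows of length $w=\lceil u^{-2}\rceil$, the last possibly shorter.

Consider labelings of the windows by $\{0,\dots,K\}$ with at most $2R$ constant runs. Each defines a learner. Under label $0$ it copies $p^{(4u)}$. Under label $r\ge1$ it outputs the histogram of all earlier symbols with that label. There are at most $(K+1)^{2R}\binom{n+2R}{2R}$ labelings. The logarithm of this number is at most $CRh_u$, where $h_u=\log(K(2+Tu^2/R))$. Let $p^{(u)}$ aggregate these learners by Lemma~\ref{lem:agg} with the uniform prior.

The comparator gives label $0$ to windows that meet more than one block, and labels every other window by its regime. By Lemma~\ref{lem:hist}, nonzero labels contribute at most $CKD/u$ to its expected excess error. There are at most $2R/u^2$ rounds with label $0$, and they contribute at most $\ell(4u)+15u\cdot2R/u^2$. Hence
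\[
\ell(u)\le2\ell(4u)+C(KD+Rh_u)/u .
\]
Since $h_{4^ju}\le h_u+3j$, iteration gives
\[
\ell(u)\le\frac Cu\sum_{j\ge0}2^{-j}\big(KD+R(h_u+3j)\big)\le\frac Cu(KD+Rh_u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}]
For the upper bound, run the learners of Propositions~\ref{prop:late} and~\ref{prop:early} side by side and use each on its own rounds. The cost never exceeds $T$. We turn to the lower bound.

\emph{Step 1: local packings.} Let $m=\lfloor D/2\rfloor$. For $y\in[-\frac12,\frac12]^m$, let $\theta_y$ give masses $(1\pm y_i)/(2m)$ to the $i$th pair of symbols. Then
\[
\TV(\theta_y,\theta_{y'})=\frac{\|y-y'\|_1}{2m},\qquad
\mathrm{KL}(\theta_y\|\theta_{y'})\le\chi^2(\theta_y\|\theta_{y'})\le\tfrac43\|y-y'\|_\infty^2 .
\]
In these coordinates, a total variation ball of radius $\rho$ has volume at most $(4m\rho)^m/m!\le(4e\rho)^m$. A cube of side $220\rho$ therefore contains at least $e^{3m}\ge e^D$ laws that are pairwise more than $\rho$ apart. Their pairwise divergences are at most $C\rho^2$. Call any subset of them a \emph{$\rho$-packing}.

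\emph{Step 2: Fano's inequality.} Draw the law of a block uniformly from a $\rho$-packing of size $M\ge2$, independently of earlier blocks, where $\rho\ge2\eps$. Put $n=\lceil c\log M/\rho^2\rceil$. For small $c$, the data available at the first $n$ positions have mutual information at most $0.2\log M$ with this law.

A list of at most $s\le\sqrt M$ candidates computed from these data contains the law with probability at most $0.9$. Otherwise data processing would make the information at least $0.9\log(M/s)-0.33$. This exceeds $0.2\log M$, since $M/s\ge\max\{2,\sqrt M\}$. An output is within $\eps$ of at most one candidate. Taking $s=1$, each of the first $n$ positions is a miss with probability at least $0.1$.

\emph{Step 3: the two terms.} Take $K$ centers from a $221\gamma$-packing around $y=0$. Around each center take a $2\eps$-packing of size $\lceil e^D\rceil$. All of these fit in $[-\frac12,\frac12]^m$ because $\gamma\le c_0$. Each law is within $110\eps$ of its center, so laws around different centers are at least $\gamma$ apart. Use $K$ blocks of nearly equal length, and draw the law of block $r$ independently from packing $r$. Step 2 gives expected cost at least $c\min\{T,KD/\eps^2\}$.

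Next fix a $2\gamma$-packing of size $K$. Use $R$ blocks of nearly equal length with independent uniform laws from it. Step 2 gives expected cost at least $c\min\{T,R\log K/\gamma^2\}$. The larger of the two bounds proves the theorem.

Under the conditions of Remark~\ref{rem:entry}, we have $n\le\sqrt M$ in both constructions. Apply Step 2 to the list of candidates within $\eps$ of any of the first $n$ outputs. With probability at least $0.1$ all these outputs miss, which proves that remark.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aut}]
\emph{Upper bound in \textup{(a)}.} Proposition~\ref{prop:track} with $u=\gamma/80$ gives a learner $\tilde p$ with
\[
\E L_{\gamma/20}(\tilde p)\le C(KD+Rh)/\gamma .
\]
If $\Delta\le\eps$, use $\tilde p$ itself. Otherwise apply Lemma~\ref{lem:ref}.

\emph{Lower bound in \textup{(a)}.} The constructions for Theorem~\ref{thm:seg} apply to autonomous learners, and their blocks have length at least $\lfloor T/R\rfloor$. It remains to prove the bound $cR\log x/\gamma^2$ when $x=T\gamma^2/R$ exceeds a large constant.

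Take $\theta,\theta'$ from a $2\gamma$-packing. Put $M=\lceil\sqrt x\rceil$ and $n=\lceil c\log M/\gamma^2\rceil$. Then $Mn\le T/(2R)$ and $(n-1)\mathrm{KL}(\theta'\|\theta)\le\frac12\log M$. Cut time into $\lfloor R/2\rfloor$ nearly equal periods. In each period, place $M$ consecutive slots of length $n$ after the first $\lceil T/(2R)\rceil$ rounds. The period starts with law $\theta$ and changes to $\theta'$ at the start of an independent uniform slot $J$. Both blocks have the required length.

Fix a round in slot $j\le M/2$. Let $\alpha$ and $\alpha'$ be the probabilities that the output is within $\eps$ of $\theta'$, given $J>j$ and $J=j$ respectively. The round is a miss with probability at least $\alpha/2+(1-\alpha')/M$. If $\alpha'\ge\frac12$, data processing gives $\frac12\log(1/\alpha)-\log2\le\frac12\log M$, so $\alpha\ge1/(4M)$. In either case the miss probability is at least $1/(8M)$. Each period therefore costs at least $\lfloor M/2\rfloor n/(8M)\ge n/24$ in expectation.

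\emph{Part \textup{(b)}.} Let $v=\Delta/20$ and $w=\lceil(D+\log(2+T\Delta^2))/v^2\rceil$. By assumption, blocks have length at least $10w$. Cut time into windows of length $w$. \emph{Certify} an even-numbered window once both its neighbors are complete, provided their histograms are within $2v$ of each other. Its \emph{tag} is the histogram of the left neighbor. At round $t$, output the pooled histogram of the certified windows whose tags are within $5v$ of $\tilde p_t$.

Let $\mathcal G$ be the event that every complete odd window has its histogram within $v$ of its average law. Its complement has probability at most $(T/w)2^De^{-2wv^2}$, and so contributes at most $\Delta^{-2}$ to the expected cost.

Three consecutive windows contain at most one boundary. On $\mathcal G$, a window containing two laws is not certified, because its neighbors' histograms are at least $\Delta-2v$ apart. A certified window thus has a single law, shared by at least one neighbor, and its tag is within $3v$ of that law. If $\TV(\tilde p_t,\mu_t)\le2v$, the learner therefore pools exactly the certified windows of the active regime.

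On $\mathcal G$, every even window lying with both neighbors inside one block is certified. The first $\ell\ge10w$ rounds of a block yield at least $(\ell-5w)/2\ge\ell/4$ certified symbols. So $g$ rounds of a regime yield at least $(g-10w)/4$. Given the odd windows, these symbols are i.i.d., and Lemma~\ref{lem:hist} applies. The expected cost is at most
\[
\Delta^{-2}+\frac{\E L_v(\tilde p)}v+CK\Big(w+\frac D{\eps^2}\Big).
\]
Finally, $K\log R\le K\log K+R$ implies $Kw\le C(KD+Rh)/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We use two symbols and identify a law with its probability of symbol $1$.

\emph{Step 1: a reduction.} Suppose there are two random schedules for a window of $\ell$ rounds with the following properties, for some $\beta\le1/40$.
\begin{enumerate}
\item They induce the same distribution of symbols.
\item Each takes its laws from a $\Delta$-separated set of size at most $K$.
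\item With probability at least $1-\beta$, each is constant at its \emph{main} law. The main laws are $\frac12+3\eps$ and $\frac12$.
\item Each has at most $2\beta$ changes in expectation, counting the changes from and back to the main law at the ends of the window.
\end{enumerate}
Concatenate $W=\lfloor(R-1)/(20\beta)\rfloor$ independent windows, and then keep the last law. Put $T'=\min\{T,W\ell\}$. The learner's outputs have the same distribution under both constructions, and no output is within $\eps$ of both main laws. Under one construction, the expected number of misses in the first $T'$ rounds is therefore at least $(\frac12-\beta)T'$.

By Markov's inequality, there are more than $R$ blocks with probability at most $1/10$. Such schedules contribute at most $T'/10$ to this expectation. Some admissible stream thus has expected cost at least $T'/4$, and
\begin{equation}\label{eq:red}
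\Maut\ge c\min\{T,R\ell/\beta\}.
\end{equation}

For the first claim take $\ell=1$ and $\beta=12\eps$. One schedule always uses $\frac12+3\eps$. The other uses $\frac34$ with probability $12\eps$ and $\frac12$ otherwise.

\emph{Step 2: approximate matching.} For the second claim, let $n=2k+1$ be the odd integer in $[\log(1/\Delta),\log(1/\Delta)+2)$. Put
\[
\ell=\Big\lfloor\frac1{1000n\Delta^2}\Big\rfloor\ge1,\qquad\sigma=\frac{3\eps}{2\Delta},\qquad\beta=10\sigma\log n .
\]
If $\beta>1/40$, then $\eps\ge c\Delta/\log n$, and the claim follows from Theorem~\ref{thm:seg}. Assume $\beta\le1/40$, so that $\sigma\le\frac12$.

Let $P_y$ be the law of $\ell$ independent draws from $\frac12+y$. For $|j|\le k$, let
\[
\lambda_j=\prod_{|i|\le k,\ i\ne j}\frac{\sigma-i}{j-i}
\]
be the Lagrange coefficients for interpolating at $3\eps$ from the nodes $2j\Delta$. They sum to $1$, and $\lambda_0>0$. For $j\ne0$,
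\[
|\lambda_j|\le\frac{\sigma\,(k!)^2}{|\sigma-j|\,(k+j)!\,(k-j)!}\le\frac{2\sigma}{|j|}.
\]
Define the signed measure $\nu=P_{3\eps}-\sum_j\lambda_jP_{2j\Delta}$ on $\{0,1\}^\ell$.

To bound $\nu$, fix $|\phi|\le1$ and let $\Phi(y)=\E_{P_y}\phi$. Write $z=\frac12+y$, which lies in $[\frac14,\frac34]$ throughout the range of the nodes. We have
\[
\frac{dP_{y+\eta}}{dP_y}=\prod_{i=1}^\ell\Big(1+\eta\,\frac{X_i-z}{z(1-z)}\Big).
\]
By orthogonality, the coefficient of $\eta^n$ has second moment $\binom\ell n(z(1-z))^{-n}$. The Cauchy--Schwarz inequality gives $|\Phi^{(n)}(y)|/n!\le(15\ell/n)^{n/2}$. Also
\[
\prod_{|j|\le k}|3\eps-2j\Delta|\le\sigma(2\Delta)^n(k!)^2\le\sigma(n\Delta)^n .
\]
The interpolation remainder formula, maximized over $\phi$, now yields
\[
\|\nu\|_1\le\sigma(15\ell n\Delta^2)^{n/2}\le\sigma e^{-2n}\le\sigma\Delta^2\le\sigma/\ell .
\]

\emph{Step 3: exact matching.} Separating positive and negative parts gives
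\[
P_{3\eps}+\sum_{j\ne0}\lambda_j^-P_{2j\Delta}+\nu^-
=\lambda_0P_0+\sum_{j\ne0}\lambda_j^+P_{2j\Delta}+\nu^+ .
\]
The common total mass is at least $1$. Normalize, and read each side as a random schedule. A term $P_y$ is a window with constant law $\frac12+y$. A term $\nu^\pm$ selects a binary string and produces it using the laws $0$ and $1$.

Property 1 holds by the identity. Each side uses at most $n+2\le K$ laws. They are $\Delta$-separated because $3\eps\le\Delta$ and the left side does not use $\frac12$. This is property 2. A constant window away from the main law causes at most $2$ changes, and a window drawn from $\nu^\pm$ causes at most $2\ell$. Properties 3 and 4 therefore follow from
\[
\sum_{j\ne0}|\lambda_j|+\ell\|\nu\|_1\le4\sigma(1+\log k)+\sigma\le\beta .
\]
Finally $\ell/\beta\ge c/(\Delta\eps\,n\log n)\ge c/(\Delta\eps\log^2(1/\Delta))$, and \eqref{eq:red} completes the proof.
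\end{proof}

\paragraph{Proof-status summary.}
Every lemma, proposition and theorem is proved above from textbook inequalities, the cited bounds \eqref{eq:md} and \eqref{eq:vc}, and the VC bound for intersections of halfspaces. No proof relies on a result of~\cite{lou}. Constants have not been optimized.

\end{document}
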